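# Sharp Size-Transferability of Deep Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) are costly to train on large graphs, so one would like to train on a small graph and deploy on a large one. For graphs with $N$ nodes sampled from a $d$-dimensional manifold, one attention layer is known to approach its manifold limit with error of order $Be^{2B}(\Delta+N^{-1/d})$, up to logarithms. Here $B$ bounds the query–key matrix and $\Delta$ is the error of the positional encoding (PE). We determine the exact worst-case error at every fixed depth $L$. For $B\ge1$ and a small failure probability $\delta$, it has order

$$\min\Big\{1,\;B^L\Delta+\sqrt{B^{dL}\log(B/\delta)/N}\Big\}.$$

The upper bound holds for all weights at once, so it applies to trained networks. It does not depend on the width or the number of heads. The matching lower bound holds on every closed manifold of dimension $d\ge2$. For attention-only networks, a smooth PE saves exactly half a layer: the exponent $dL$ becomes $d(L-\tfrac12)$, and further smoothness gives no gain.

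## 1 Introduction

A Graph Transformer describes the structure of a graph by positional encodings and then lets every node attend to every other node. The cost is quadratic in the number of nodes. This makes *size-transferability* important: a network fitted on a small graph should behave similarly on a larger graph from the same source.

Porras-Valenzuela et al. (2026) proved that GTs inherit this property from their PEs. They compare one attention layer on $N$ points of a $d$-dimensional manifold with its limit, the Manifold Transformer (MT). Their main theorem bounds the difference at every node by

$$C_V\big[(1+4Be^{2B})\,\Delta+(e^B+2Be^{2B})\,r\big].\tag{1}$$

Here $B=C_QC_K$, and $C_Q,C_K,C_V$ bound the query, key and value matrices. The radius $r$ has order $(\log N/N)^{1/d}$ for $d\ge3$ and $(\log N)^{3/4}N^{-1/2}$ for $d=2$.

To certify accuracy $\varepsilon$, this bound needs about $(Be^{2B}/\varepsilon)^d$ nodes. We ask how many nodes are really needed, and how the answer changes with depth.

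- **[C1]** We bound the GT–MT error for networks with any number of layers and heads, skip connections and feedforward blocks (Theorem 1). One event covers all weights and widths. For the layer in (1), the bound is
$$C_V\Big[(1+2B)\,\Delta+C\sqrt{(1+B)^d\log((2+B)/\delta)/N}\Big].\tag{2}$$

- **[C2]** We deduce that a network trained on one graph is nearly optimal on another, with the same error (Corollary 2).

The PE affects transferability through its regularity as well as its error.

- **[C3]** For smooth PEs and attention-only networks, the required graph size drops from about $B^{dL}$ to about $B^{d(L-1/2)}$ (Theorem 3).

Finally, none of these rates can be improved.

- **[C4]** At every fixed depth, we prove lower bounds that match Theorems 1 and 3 jointly in $N$, $B$, $\Delta$ and $\delta$, including the logarithm (Theorem 4).

## 2 Related Work

**Transferability via limit models.** Limit objects are the usual tool for comparing networks across graph sizes (Ruiz et al., 2020; Keriven et al., 2020; Levin et al., 2025). We use the framework of Porras-Valenzuela et al. (2026), which is the closest work to ours. Netto et al. (2026) study graphon limits of the attention scores.

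**Attention on many tokens.** The exponent $N^{-1/2}$ is known for a fixed network. Bohbot et al. (2026) prove it for one attention map, uniformly over a ball of queries, with a constant exponential in the score scale and in the width. They also give slower rates for moments under sub-Gaussian tokens. Levin and Chandrasekaran (2026) prove it for mean-pooled transformers, with a constant that depends on the architecture. Bruno et al. (2026) find the limit laws for one fixed query and keys on a sphere. Their critical scale is $N\asymp B^{d/2}$ in our notation, which agrees with Theorem 3 at $L=1$. Our contribution is the exact dependence on $B$ at every depth, together with uniformity over weights and widths.

**Techniques.** The sup-norm stability of softmax is standard (see Edelman et al., 2022). Expanding an exponential kernel on small cells goes back to Greengard and Strain (1991), and Zandieh et al. (2024) estimate softmax denominators by sampling within clusters of keys. The rate $\sqrt{\log(1/h)/(Nh^d)}$ is familiar from kernel smoothing at bandwidth $h$ (Einmahl and Mason, 2005). We also use layerwise Rademacher bounds (Bartlett and Mendelson, 2002; Golowich et al., 2018) and a tensor feature map like that of Shalev-Shwartz et al. (2011). The main step here is to show that, on cells of radius about $B^{-L}$, the scores of all depth-$L$ networks together form a class of bounded complexity.

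## 3 Deep Graph Transformers

**Preliminary notation.** A *signal* on a probability space $(\Omega,\nu)$ is a measurable map $z$ into the closed unit ball of a Euclidean or separable Hilbert space. The dimension of that space is the *width*. Matrix norms are operator norms. The attention average of $z$ at a query $\theta$ is

$$m_{\nu,z}(\theta)=\frac{\int z\,e^{\langle\theta,z\rangle}\,d\nu}{\int e^{\langle\theta,z\rangle}\,d\nu}.$$

We fix a 1-Lipschitz activation $\sigma$ with $\sigma(0)=0$ whose derivative has finite total variation. ReLU and $\tanh$ are examples.

**Definition 1 (Blocks).** An *attention block* with score norm at most $B$ maps a signal $z$ to

$$z'(x)=\mathbf Sz(x)+\sum_k\mathbf V_k\,m_{\nu,z}(\mathbf A_kz(x)),\qquad \|\mathbf S\|+\sum_k\|\mathbf V_k\|\le1,\quad\|\mathbf A_k\|\le B.$$

The sum runs over heads, and $\mathbf A_k=\mathbf K_k^\top\mathbf Q_k$. A *feedforward block* maps $z$ to

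$$z'(x)=\mathbf Wz(x)+\sum_k\mathbf a_k\,\sigma(\langle\mathbf w_k,z(x)\rangle+b_k),\qquad \|\mathbf W\|+\sum_k\|\mathbf a_k\|(\|\mathbf w_k\|+|b_k|)\le1.$$

Both blocks map signals to signals, and both may change the width.

**Definition 2 (Networks).** A *network* $\mathcal T$ of depth $L$ alternates $L+1$ feedforward blocks with $L$ attention blocks. It is *attention-only* if every feedforward block is the identity. We write $\mathfrak T(L,B)$ for the networks of depth $L$ and score norm at most $B$, and we set $\beta=1+2B$.

The layer in (1) is $C_V$ times an attention-only network with $L=1$, one head and $\mathbf S=0$.

**Remark 1.** The two unit budgets in Definition 1 are a normalization. If they equal $\tau>1$, divide the output of the $j$-th block by $\tau^j$. This gives a network with unit budgets and score norm at most $\tau^{4L}B$, whose output is the original one divided by $\tau^{2L+1}$. At fixed depth, only the constants in our results change.

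## 4 Transferability Analysis on a Manifold

### 4.1 Sampled graphs and their limit

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ whose density is bounded above and away from zero. The nodes of the graph $G$ are independent samples $x_1,\dots,x_N$ from $\mu$, with empirical measure $\mu_N$. The edges enter only through the PE.

**Assumption 1 (Normalized Lipschitz encoding).** The manifold PE $f$ is a deterministic signal on $\mathcal M$ that is 1-Lipschitz for the geodesic distance. The graph PE $X=(X_1,\dots,X_N)$ takes values in the same unit ball.

The graph PE may depend on the sample in any way. Its error is $\Delta=\max_i\|X_i-f(x_i)\|$.

Running $\mathcal T$ on $X$, with the uniform measure on the nodes, gives the GT $\Phi_G(\mathcal T,X)$. Running it on $f$, with the measure $\mu$, gives the MT $\Phi_{\mathcal M}(\mathcal T,f)$. We study

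$$\mathrm{Err}_i(\mathcal T)=\|\Phi_G(\mathcal T,X)_i-\Phi_{\mathcal M}(\mathcal T,f)(x_i)\|.$$

### 4.2 Convergence to the Manifold Transformer

**Theorem 1 (Uniform convergence of deep GTs).** There are constants $\kappa=\kappa(\sigma)\ge4$ and $C=C(\mathcal M,\mu,\sigma)$ with the following property. Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $L\ge1$, $B\ge0$, $\mathcal T\in\mathfrak T(L,B)$ and all graph PEs $X$,

$$\max_i\mathrm{Err}_i(\mathcal T)\le\beta^L\Delta+C\sqrt{\frac{D^d\log(D/\delta)}{N}},\qquad D=(\kappa\beta)^L.\tag{3}$$

The proof is in Appendix B. The case $L=1$ gives (2). The error is also always at most 2.

One can read $1/D$ as the finest length that the network resolves on $\mathcal M$. A ball of this radius holds about $N/D^d$ nodes. The second term of (3) is the largest sampling error among about $D^d$ such balls.

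### 4.3 Transferability of trained networks

Let $\mathrm{loss}(t,x)$ be measurable and 1-Lipschitz in $t\in\mathbb R$, with $|\mathrm{loss}(0,x)|\le1$. For a network with scalar output, put

$$\mathrm{Risk}_G(\mathcal T)=\frac1N\sum_i\mathrm{loss}(\Phi_G(\mathcal T,X)_i,x_i).$$

**Corollary 2 (Transferability).** Let $G_1,G_2$ be sampled from $\mu$, not necessarily independently of each other, and let both satisfy Assumption 1 with the same $f$. Let $\mathcal E_1,\mathcal E_2$ be the corresponding right sides of (3), with $C$ enlarged. With probability at least $1-\delta$, the following hold for all $L$, $B$ and $\mathcal T\in\mathfrak T(L,B)$.

1. At every common node, the two outputs differ by at most $\mathcal E_1+\mathcal E_2$.
2. For scalar outputs, $|\mathrm{Risk}_{G_1}(\mathcal T)-\mathrm{Risk}_{G_2}(\mathcal T)|\le\mathcal E_1+\mathcal E_2$.

In particular, a minimizer of $\mathrm{Risk}_{G_1}$ over any set of such networks minimizes $\mathrm{Risk}_{G_2}$ over that set up to $2(\mathcal E_1+\mathcal E_2)$.

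## 5 The Role of the Positional Encoding

### 5.1 Smooth encodings

A Lipschitz score can have a peak of width $1/B$. A smooth score is flat at its maximum, so its peaks have width at least of order $B^{-1/2}$. We show that this gain persists at the last layer of a deep attention-only network.

**Assumption 2 (Smooth encoding).** The map $f$ is differentiable, and $\|f(\exp_ov)-f(o)-df_o(v)\|\le\|v\|^2$ for all $o\in\mathcal M$ and $v\in T_o\mathcal M$.

Every $C^2$ encoding satisfies Assumptions 1 and 2 after rescaling. This includes any finite set of Laplace–Beltrami eigenfunctions.

**Theorem 3 (Convergence with smooth encodings).** Under Assumptions 1 and 2, Theorem 1 holds for attention-only networks with $D=(\kappa\beta)^{L-1/2}$.

The proof is in Appendix C.

### 5.2 Trained encodings

The event in Theorem 1 depends on $f$. The next two remarks cover encodings chosen after seeing the sample.

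**Remark 2 (Convolutional encodings).** Consider encodings $(\sigma(g_1),\dots,\sigma(g_q))$ with $\sum_k\|g_k\|_{H^s}$ bounded, where $s>d/2+1$. Manifold neural networks with sufficiently low-pass filters have this form. By the Sobolev embedding $H^s\subset C^1$, the map that sends $x$ to the evaluation functional at $x$ is bounded and Lipschitz into $H^s$. Take this map, rescaled, as $f$. Up to scaling, each of these encodings is then the output of the first feedforward block. The proof of Theorem 1 uses $\Delta$ only to bound the error after that block. So (3), rescaled as in Remark 1, holds for all these encodings at once.

**Remark 3 (Arbitrary Lipschitz encodings).** The radius $r$ in (1) comes from a partition of $\mathcal M$ into sets of mass $1/N$, with the $i$-th set within distance $r$ of $x_i$. Points have mass zero, so we may put $x_i$ in the $i$-th set. The signal equal to $X_i$ on that set is within $\Delta+r$ of $f$, and the network acts on it exactly as the GT acts on $X$. Lemma 7 below then gives $\max_i\mathrm{Err}_i\le\beta^L(\Delta+r)$ for all 1-Lipschitz signals $f$ at once. The exponentials in (1) are therefore unnecessary in this setting too.

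## 6 Lower Bounds

Set $\lambda=0$ in the Lipschitz case (Assumption 1) and $\lambda=\frac12$ in the smooth case (Assumptions 1 and 2).

**Theorem 4 (Optimality).** For every $(\mathcal M,\mu)$ as above and every $L\ge1$, there are $c>0$ and $N_0$ with the following property. Let $\lambda\in\{0,\frac12\}$, $B\ge1$, $N\ge N_0$, $\Delta_0\ge0$ and $0<\delta\le1/200$. There are encodings $f$ and $X$ satisfying the corresponding assumptions, with $\Delta\le\Delta_0$, such that with probability at least $\delta$ some attention-only $\mathcal T\in\mathfrak T(L,B)$ has

$$\min_i\mathrm{Err}_i(\mathcal T)\ge c\min\Bigg\{1,\;B^L\Delta_0+\sqrt{\frac{B^{d(L-\lambda)}\log(B/\delta)}{N}}\Bigg\}.\tag{4}$$

If $\log(B/\delta)$ is replaced by $\log(1/\delta)$, then $\mathcal T$ can be fixed before sampling. The networks have width at most $d+6$. For $L=1$ they have one head and $\mathbf S=0$.

The proof is in Appendix D. The error in (4) occurs at every node, so averaging over nodes does not help. In the smooth case $f$ is one fixed $C^\infty$ map, so assuming more derivatives does not help either.

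The table summarizes the results for fixed $L$ and $\delta$, large $B$ and small $\varepsilon$.

| Setting | Factor on $\Delta$ | Nodes for sampling error $\varepsilon$ |
|---|---|---|
| Bound (1), $L=1$ | $O(Be^{2B})$ | $\tilde O\big((Be^{2B}/\varepsilon)^d\big)$ |
| Lipschitz PE | $\Theta(B^L)$ | $\Theta(B^{dL}\varepsilon^{-2}\log B)$ |
| Smooth PE, attention-only | $\Theta(B^L)$ | $\Theta(B^{d(L-1/2)}\varepsilon^{-2}\log B)$ |

## 7 Conclusions

At fixed depth, the graph size needed for transfer is polynomial in the score norm, quadratic in the inverse accuracy and independent of the width. In the worst case, each further attention layer multiplies it by a factor of order $B^d$. The PE contributes its own error, amplified by $B^L$, and its smoothness can save a factor $B^{d/2}$ in graph size.

## 8 Limitations

The upper and lower bounds match up to constants that depend on the depth and the manifold. We do not improve the convergence of any particular PE, and the term $\beta^L\Delta$ may dominate (3). The lower bounds use constructed encodings and weights, so particular trained networks may transfer better. We do not treat masked attention, layer normalization or dependent samples.

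## Appendix A. Preliminaries

In Appendices A–C, the constants $c,C>0$ depend only on $(\mathcal M,\mu,\sigma)$ and may change between lines. We use symmetrization and the Bernstein, Chernoff and bounded differences inequalities in their standard forms (Boucheron et al., 2013).

### A.1 Manifold decomposition

Let $\mathbb B(o,\rho)$ be the closed geodesic ball. By compactness, $\mu(\mathbb B(o,\rho))\le C\rho^d$ for all $\rho>0$, and $\mu(\mathbb B(o,\rho))\ge c\rho^d$ for $\rho\le1$.

For $h\le1$, choose a maximal $h$-separated set $o_1,\dots,o_J$. Its Voronoi cells $U_j$, with ties broken by index, form the *partition at scale $h$*. Each $U_j$ lies in $\mathbb B(o_j,h)$ and contains the open ball of radius $h/2$ around $o_j$. Hence

$$ch^d\le p_j:=\mu(U_j)\le Ch^d,\qquad J\le Ch^{-d}.$$

### A.2 Local complexity

For a class $\mathcal G$ of real functions on $U\subset\mathcal M$, define

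$$R(\mathcal G)=\sup_{n\ge1}\ \sup_{y_1,\dots,y_n\in U}\ \frac1{\sqrt n}\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\epsilon_ig(y_i)\Big|,$$

where the $\epsilon_i$ are independent uniform signs. For a class $\mathcal Z$ of Hilbert-valued maps, possibly of different widths, put $R(\mathcal Z)=R(\{\langle u,z\rangle:z\in\mathcal Z,\ \|u\|\le1\})$. Shrinking $U$ cannot increase $R$.

**Lemma 5.** The following rules hold.

1. $\sup_U|g|\le R(\mathcal G)$ for $g\in\mathcal G$. The constants of norm at most $\alpha$ have $R\le\alpha$. So does a single Hilbert-valued map of norm at most $\alpha$ on $U$.
2. $R$ is subadditive under sums and unions of classes. Applying linear operators of norm at most $\tau$ multiplies it by at most $\tau$. So does forming mixtures $\int g_w\,d\nu(w)$ with signed measures of total variation at most $\tau$.
3. Let $\varphi(\cdot,y)$ vanish at 0 and be $\tau$-Lipschitz on an interval containing 0 and the values of $\mathcal G$. Then the functions $y\mapsto\varphi(g(y),y)$, $g\in\mathcal G$, have $R\le2\tau R(\mathcal G)$.
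4. $R(\mathcal G\cdot\mathcal G')\le8R(\mathcal G)R(\mathcal G')$.

*Proof.* For rule 1, take $n=1$ for the first claim, and use $\mathbb E\|\sum_i\epsilon_iz_i\|\le(\sum_i\|z_i\|^2)^{1/2}$ for the others. Rule 2 follows from the triangle inequality for each choice of signs, and from $\langle u,\mathbf Wz\rangle=\langle\mathbf W^\top u,z\rangle$.

Rule 3 is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). It states that $\mathbb E\sup_{t\in T}|\sum_i\epsilon_i\varphi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\epsilon_it_i|$ for bounded $T\subset\mathbb R^n$ and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$.

For rule 4, scale both classes to $R\le1$ and write $4gg'=(g+g')^2-(g-g')^2$. Squaring is 4-Lipschitz on $[-2,2]$, so each class of squares has $R\le16$. ∎

**Lemma 6 (Sampling on one cell).** Let $\mu(U)=p$ and $1\le t\le Np$. Let $\mathcal G$ be a class of measurable functions on $U$, separable in the sup norm, with $R(\mathcal G)\le\alpha$. With probability at least $1-3e^{-t}$,

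$$\sup_{g\in\mathcal G}\Big|\int_Ug\,d(\mu_N-\mu)\Big|\le10\,\alpha\,p\sqrt{\frac t{Np}}.$$

*Proof.* Let $n$ count the samples in $U$, and let $\bar g=p^{-1}\int_Ug\,d\mu$. Then

$$N\int_Ug\,d(\mu_N-\mu)=\sum_{x_i\in U}(g(x_i)-\bar g)+(n-Np)\bar g.$$

By Bernstein's inequality, $|n-Np|\le3\sqrt{Npt}$ with probability at least $1-2e^{-t}$. In that case $n\le4Np$.

Given which samples fall in $U$, they are independent with law $\mu(\cdot\mid U)$. By symmetrization, the supremum of the absolute value of the sum has conditional mean at most $2\alpha\sqrt n$. Changing one sample changes this supremum by at most $2\alpha$. So it exceeds its mean by more than $\alpha\sqrt{2nt}$ with probability at most $e^{-t}$. The total is at most $(4+2\sqrt2+3)\alpha\sqrt{Npt}$. ∎

We apply Lemma 6 only to restrictions of continuous functions on $\mathcal M$ and to their compositions with the loss. These classes are separable.

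## Appendix B. Proofs of Graph Transformer Transferability

### B.1 Auxiliary lemmas

**Lemma 7 (Stability).** Let $z,\tilde z$ be signals on the same probability space with $\sup\|z-\tilde z\|\le\eta$. Their images under a feedforward block are within $\eta$ of each other. Their images under an attention block are within $\beta\eta$.

*Proof.* A feedforward block applies a 1-Lipschitz map at each point.

For attention, fix a head and a query point $x$. The scores $s_0=\langle\mathbf Az(x),z(\cdot)\rangle$ and $s_1=\langle\mathbf A\tilde z(x),\tilde z(\cdot)\rangle$ differ by at most $2B\eta$. Let $\pi_t\propto e^{(1-t)s_0+ts_1}\nu$. For a unit vector $u$,

$$\Big|\frac d{dt}\int\langle u,z\rangle\,d\pi_t\Big|=\big|\mathrm{Cov}_{\pi_t}(\langle u,z\rangle,s_1-s_0)\big|\le2B\eta.$$

Replacing the values $z$ by $\tilde z$ costs another $\eta$. Each attention average therefore moves by at most $\beta\eta$. Now use $\|\mathbf S\|+\sum_k\|\mathbf V_k\|\le1$. ∎

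In the next three lemmas, $R$ is computed on $U=\mathbb B(o,\rho)$, and all blocks use the measure $\mu$. We write $\partial z=z-z(o)$ and $\partial\mathcal Z=\{\partial z:z\in\mathcal Z\}$.

**Lemma 8 (Feedforward blocks).** Let $\mathcal Z'$ consist of the images of a class of signals $\mathcal Z$ under all feedforward blocks. Then $R(\partial\mathcal Z')\le K_\sigma R(\partial\mathcal Z)$, where $K_\sigma=5(1+\mathrm{TV}(\sigma'))$.

*Proof.* Let $\mathcal G=\{\langle u,\partial z\rangle:z\in\mathcal Z,\|u\|\le1\}$ and $\alpha=R(\mathcal G)$. Put $\varphi_b(t)=(b+t)_+-b_+$. On $[-\alpha,\alpha]$, the function $\varphi_b$ is the identity for $b\ge\alpha$ and zero for $b\le-\alpha$. So the class $\mathcal H=\{\varphi_b\circ g:b\in\mathbb R,\ g\in\mathcal G\}$ contains $\mathcal G$ and is exhausted by $|b|\le\alpha$. Lemma 5 gives $R(\mathcal H)\le2\cdot2\alpha+\alpha=5\alpha$.

We have $\varphi_b(\tau t)=\tau\varphi_{b/\tau}(t)$ for $\tau>0$, and

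$$\sigma(b+t)-\sigma(b)=\sigma'(-\infty)\,t+\int\varphi_{b-s}(t)\,d\sigma'(s).$$

Apply this to each neuron, with $b=\langle\mathbf w_k,z(o)\rangle+b_k$ and $t=\langle\mathbf w_k,\partial z\rangle$. It shows that $\langle u,\partial z'\rangle$ is a mixture of elements of $\mathcal H$ with total variation at most $1+\mathrm{TV}(\sigma')$. ∎

The next lemma is the reason the width does not appear in our bounds. The matrix $\mathbf A$ acts on an increment $\partial z$ only through averages of functions of its scalar projections.

**Lemma 9 (Attention blocks).** Let $\mathcal Z$ be a class of signals on $\mathcal M$ with $R(\partial\mathcal Z)\le\alpha\le1/\beta$. Let $z'$ be the image of $z\in\mathcal Z$ under an attention block of score norm at most $B$. On $U$,

$$\partial z'=\mathbf J\,\partial z+\gamma,\qquad\|\mathbf J\|\le\beta,$$

where the operator $\mathbf J$ does not depend on the point of $U$. The class of all remainders $\gamma$, over all $z$ and all blocks, has $R\le K_1(\beta\alpha)^2$ for an absolute constant $K_1$.

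*Proof.* Fix one head. Let $\pi\propto e^{\langle\mathbf Az(o),z\rangle}\mu$ be its attention distribution at $o$. Let $m_0$ and $\Sigma$ be the mean and covariance of $z$ under $\pi$, so $\|\Sigma\|\le1$. For $w\in\mathcal M$ and $y\in U$, set

$$t_w(y)=\langle\mathbf A^\top z(w),\partial z(y)\rangle.$$

Over all $z,\mathbf A,w$, these functions form a class with $R\le b:=\beta\alpha\le1$. In particular $|t_w|\le b$. Define

$$T=\int(e^{t_w}-1)\,d\pi(w),\qquad P=\int(z(w)-m_0)(e^{t_w}-1)\,d\pi(w).$$

Then $m_{\mu,z}(\mathbf Az(y))-m_0=P(y)/(1+T(y))$. Since $\int(z(w)-m_0)\,t_w\,d\pi(w)=\Sigma\mathbf A\,\partial z$, we get

$$\frac P{1+T}=\Sigma\mathbf A\,\partial z+\int(z(w)-m_0)(e^{t_w}-1-t_w)\,d\pi(w)-P\,\frac T{1+T}.\tag{5}$$

We bound the classes formed by the last two terms with Lemma 5. The function $e^t-1-t$ is $2b$-Lipschitz on $[-b,b]$, and $\|z(w)-m_0\|\le2$. So the middle terms have $R\le8b^2$.

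In the same way, the functions $T$ have $R\le2eb$ and the functions $P$ have $R\le4eb$. Since $1+T\ge1/e$, the map $t\mapsto t/(1+t)$ is $e^2$-Lipschitz on the relevant range. So the functions $T/(1+T)$ have $R\le4e^3b$. By rule 4, the last terms in (5) have $R\le128e^4b^2$.

Now sum over heads and set $\mathbf J=\mathbf S+\sum_k\mathbf V_k\Sigma_k\mathbf A_k$, which has norm at most $\max\{1,B\}\le\beta$. Since $\sum_k\|\mathbf V_k\|\le1$, rule 2 gives the claim with $K_1=8+128e^4$. ∎

Fix $B$. Let $\mathcal Z_l$ be the class of signals that enter the $l$-th attention block of some MT with input $f$ and score norm at most $B$. Equivalently, these are the outputs of MTs of depth $l-1$. They are continuous. Put $\kappa_0=K_\sigma(1+K_1)$.

**Lemma 10 (Deep networks).** If $(\kappa_0\beta)^{l-1}\rho\le1$, then $R(\partial\mathcal Z_l)\le\alpha_l:=K_\sigma(\kappa_0\beta)^{l-1}\rho$.

*Proof.* The single map $\partial f$ has norm at most $\rho$ on $U$. Lemmas 5 and 8 give the case $l=1$. For $k<l$ we have $\beta\alpha_k\le(\kappa_0\beta)^k\rho\le1$. By induction and Lemmas 9 and 8,

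$$R(\partial\mathcal Z_{k+1})\le K_\sigma\big(\beta\alpha_k+K_1(\beta\alpha_k)^2\big)\le\kappa_0\beta\alpha_k=\alpha_{k+1}.\qquad∎$$

The last lemma measures the error on each cell relative to the attention weight of that cell. This avoids a worst-case lower bound on the softmax denominator.

**Lemma 11 (Localization).** Let $\mathcal Z$ be a deterministic class of continuous signals, and take the partition at scale $h$. Suppose that each pair $(z,\theta)$ with $z\in\mathcal Z$ and $\|\theta\|\le B$ has weights $\omega_1,\dots,\omega_J>0$ such that:

- (a) $\sum_jp_j\omega_j\le C_0\int e^{\langle\theta,z\rangle}d\mu$;
- (b) on each $U_j$, both $\mathcal Z$ and the class of all functions $e^{\langle\theta,z\rangle}/\omega_j$ have $R\le C_0$.

Then, with probability at least $1-\delta$ and with $C$ depending also on $C_0$,

$$\sup_{z\in\mathcal Z,\ \|\theta\|\le B}\|m_{\mu_N,z}(\theta)-m_{\mu,z}(\theta)\|\le C\sqrt{\frac{\log(2/(h\delta))}{Nh^d}}.$$

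*Proof.* Let $t=\log(3J/\delta)\le C\log(2/(h\delta))$. The left side is at most 2, so we may assume $t\le Np_j$ for all $j$.

On $U_j$, consider the functions $e^{\langle\theta,z\rangle}/\omega_j$ and $\langle u,z-m\rangle e^{\langle\theta,z\rangle}/\omega_j$, with $\|u\|,\|m\|\le1$. By (b) and Lemma 5, they form a class with $R\le C$. Apply Lemma 6 on every cell. With probability at least $1-\delta$, each such function $g$ satisfies

$$\Big|\int_{U_j}g\,d(\mu_N-\mu)\Big|\le\eta p_j,\qquad\eta=C\sqrt{t/(Nh^d)}.$$

Fix $(z,\theta)$. Let $m=m_{\mu,z}(\theta)$ and $Z=\int e^{\langle\theta,z\rangle}d\mu$, so that $\int(z-m)e^{\langle\theta,z\rangle}d\mu=0$. Multiply the bounds above by $\omega_j$, sum over $j$ and use (a). This gives

$$\int e^{\langle\theta,z\rangle}d\mu_N\ge(1-C_0\eta)Z,\qquad\Big\|\int(z-m)e^{\langle\theta,z\rangle}d\mu_N\Big\|\le C_0\eta Z.$$

If $C_0\eta\le\frac12$, dividing gives $\|m_{\mu_N,z}(\theta)-m\|\le2C_0\eta$. Otherwise the trivial bound 2 is at most $4C_0\eta$. ∎

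### B.2 Proof of Theorem 1

**Sampling error at one layer.** Fix $B$ and $l$, and take $h=(\kappa_0\beta)^{-l}$. Lemma 10 with $\rho=h$ gives $R(\partial\mathcal Z_l)\le1/\beta$ on each cell. Hence $R(\mathcal Z_l)\le2$, and the functions $\langle\theta,\partial z\rangle$ have $R\le1$.

Set $\omega_j=e^{\langle\theta,z(o_j)\rangle}$. On $U_j$ we have $e^{\langle\theta,z\rangle}\ge\omega_j/e$, which gives condition (a) of Lemma 11. The functions $e^{\langle\theta,z\rangle}/\omega_j=e^{\langle\theta,\partial z\rangle}$ have $R\le1+2e$, which gives (b).

**All layers and score norms.** Apply Lemma 11 for every $l\ge1$ and every $\beta=2^k$ with $k\ge1$, using failure probability $\delta2^{-k-l}$. These probabilities sum to $\delta$. Since $2^{k+l}\le h^{-4}$, the logarithm grows by at most a constant factor. For general $\beta$, round up to the next such power of two, and put $\kappa=2\kappa_0$. With probability at least $1-\delta$, for all $B$ and $l$,

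$$\eta_l:=\sup_{z\in\mathcal Z_l,\ \|\theta\|\le B}\|m_{\mu_N,z}(\theta)-m_{\mu,z}(\theta)\|\le C\sqrt{\frac{D_l^d\log(D_l/\delta)}N},\qquad D_l=(\kappa\beta)^l.\tag{6}$$

**Propagation.** Work on this event and fix any $\mathcal T$ and $X$. Let $z_l$ and $\hat z_l$ be the MT and GT signals entering attention block $l$, with $l=L+1$ denoting the outputs. Put $E_l=\max_i\|\hat z_l(i)-z_l(x_i)\|$. Then $E_1\le\Delta$.

In block $l$ of the GT, replace $\hat z_l(i)$ by $z_l(x_i)$ for every $i$. By Lemma 7, the output moves by at most $\beta E_l$. Then replace $\mu_N$ by $\mu$, which moves it by at most $\eta_l$. The next feedforward block does not increase the error. Thus $E_{l+1}\le\beta E_l+\eta_l$, and

$$E_{L+1}\le\beta^L\Delta+\sum_{l=1}^L\beta^{L-l}\eta_l.$$

Since $d\ge2$, we have $\beta^{L-l}D_l^{d/2}\le\kappa^{-(L-l)}D_L^{d/2}$. Summing the geometric series gives (3). ∎

### B.3 Proof of Corollary 2

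Part 1 follows from Theorem 1 for each graph and the triangle inequality.

For part 2, fix one graph, $L$ and $B$, and take the partition at scale $h=(\kappa_0\beta)^{-L}$. By Lemma 10, the MT outputs have $R\le K_\sigma+1$ on each cell. By Lemma 5, the functions $g(x)=\mathrm{loss}(\Phi_{\mathcal M}(\mathcal T,f)(x),x)$ have $R\le2K_\sigma+3$.

Apply Lemma 6 with $t=\log(3J/\delta)$ and sum over cells. With probability at least $1-\delta$, all these functions satisfy $|\int g\,d(\mu_N-\mu)|\le C\sqrt{t/(Nh^d)}$. If some $Np_j<t$, this bound holds trivially because $|g|\le2$. The union bound used for (6) makes it simultaneous in $L$ and $B$.

By Theorem 1, $\mathrm{Risk}_G(\mathcal T)$ differs from $\int g\,d\mu_N$ by at most the right side of (3). So each of the two risks is within the corresponding $\mathcal E$ of $\int g\,d\mu$. Use failure probability $\delta/4$ for each of the four events. The statement about minimizers follows by applying part 2 twice. ∎

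## Appendix C. Proof of Theorem 3

Here $\mathcal Z_l$ contains only the signals of attention-only networks. Choose $h_0\le\frac14$ so that $8h_0$ is below the injectivity radius. Fix $B$ and $l$, and put

$$h=h_0(\kappa_0\beta)^{-(l-1/2)},\qquad\rho=4h.$$

We verify the conditions of Lemma 11 at this scale. Let $o=o_j$ be a cell center. Write the points of $\mathbb B(o,\rho)$ as $\exp_ov$ with $\|v\|\le\rho$.

**Signals are almost linear.** We claim that, for $k\le l$, every $z\in\mathcal Z_k$ can be written on $\mathbb B(o,\rho)$ as

$$\partial z=\Lambda v+\gamma,$$

where $\Lambda$ is linear and the remainders form a class with $R\le(\kappa_0\beta)^{2(k-1)}\rho^2$.

For $k=1$ the class is $\{f\}$, and the claim follows from Assumption 2 and Lemma 5. Since $(\kappa_0\beta)^{l-1}\rho\le1$, Lemmas 9 and 10 apply at each step $k<l$. The new linear part is $\mathbf J\Lambda$. The new remainders have complexity at most

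$$\beta(\kappa_0\beta)^{2(k-1)}\rho^2+K_1(\beta\alpha_k)^2\le(1+K_1K_\sigma^2)\,\beta^2(\kappa_0\beta)^{2(k-1)}\rho^2\le(\kappa_0\beta)^{2k}\rho^2.$$

This proves the claim.

For $z\in\mathcal Z_l$ and $\|\theta\|\le B$, put $\zeta=h\Lambda^\top\theta$. Then

$$\langle\theta,\partial z\rangle=\langle\zeta,v/h\rangle+\langle\theta,\gamma\rangle,\tag{7}$$

and the functions $\langle\theta,\gamma\rangle$ have $R\le B/(\kappa_0\beta)\le1$ on $\mathbb B(o,4h)$. The slope $\zeta$ can be large, so we include it in the weight:

$$\omega_j=\exp\big(\langle\theta,z(o)\rangle+2\|\zeta\|\big).$$

**Condition (b).** Lemma 10 gives $R(\mathcal Z_l)\le K_\sigma+1$. On $U_j$, the vector $\xi=v/h$ has norm at most 1, and

$$e^{\langle\theta,z\rangle}/\omega_j=e^{\langle\zeta,\xi\rangle-2\|\zeta\|}\cdot e^{\langle\theta,\gamma\rangle}.$$

The second factors have $R\le1+2e$. The first factor is the inner product, in the direct sum of the tensor powers of $T_o\mathcal M$, of

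$$\big(2^{-n}\xi^{\otimes n}\big)_{n\ge0}\qquad\text{and}\qquad e^{-2\|\zeta\|}\big((2\zeta)^{\otimes n}/n!\big)_{n\ge0}.$$

The first of these is a fixed map on $U_j$ of norm at most 2. The second is a vector of norm at most 1. So the first factors have $R\le2$, and rule 4 of Lemma 5 gives (b).

**Condition (a).** Let $\hat\zeta$ be a unit vector with $\zeta=\|\zeta\|\hat\zeta$. On the tangent ball $\|v-3h\hat\zeta\|\le h$, we have $\|v\|\le4h$ and $\langle\zeta,v/h\rangle\ge2\|\zeta\|$. By (7), $e^{\langle\theta,z\rangle}\ge\omega_j/e$ there.

By compactness, the Jacobian of $\exp_o$ is bounded below on $\|v\|\le4h_0$, uniformly in $o$. So the image of this tangent ball has mass at least $ch^d$. Since $p_j\le Ch^d$,

$$p_j\omega_j\le C\int_{\mathbb B(o_j,4h)}e^{\langle\theta,z\rangle}d\mu.$$

The centers are $h$-separated, so the volume bounds show that each point lies in at most $C$ of the balls $\mathbb B(o_j,4h)$. Summing over $j$ gives (a).

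Lemma 11 now applies. For $\beta=2^k$ we still have $2^{k+l}\le h^{-4}$. So the union bound of Appendix B.2 gives (6) with $D_l=(\kappa\beta)^{l-1/2}$. The propagation step is unchanged. ∎

## Appendix D. Proof of Theorem 4

In this appendix, constants depend only on $(\mathcal M,\mu,L)$. Put $H=B^{L-\lambda}$.

We build networks whose last layer attends mainly to two balls of radius about $1/H$. The balls carry opposite values and are otherwise indistinguishable. The output then depends on how the sample happens to split between them.

### D.1 The encoding

Choose disjoint coordinate patches $O_+,O_-$ whose closures do not cover $\mathcal M$. Let the coordinate $y$ range over the open ball of radius 3 in $\mathbb R^d$ on each patch. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 for $\|y\|\le1$ and to 0 for $\|y\|\ge2$. Define

$$s=\pm\chi(y),\qquad\iota=\big(\chi(y)y,\,1-\chi(y)\big)\in\mathbb R^{d+1}\qquad\text{on }O_\pm,$$

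and set $s=0$ and $\iota=(0,1)$ elsewhere.

Choose a smooth bump $a:\mathcal M\to[0,1]$ that vanishes on both patches, and a constant $\eta\le1/50$, such that

$$\eta/2<\mu(a=1)\le\mu(a>0)<\eta.$$

Let $M$ be an integer with $1\le M\le B^{1/4}$. For $k=1,\dots,M$, put

$$y_k=\big(\tfrac k{4M},0,\dots,0\big),\qquad r_k=\|\iota-(y_k,0)\|.$$

In the two unit coordinate balls, $r_k=\|y-y_k\|$. Outside them $r_k\ge\frac14$, because either the last coordinate of $\iota$ is at least $\frac12$ or $\|\chi(y)y\|\ge\frac12$. Hence

$$\mu(r_k\le\tau)\le C\tau^d\quad\text{for all }\tau>0.\tag{8}$$

Let $g=\min_kr_k$ in the Lipschitz case and $g=0$ in the smooth case. Set

$$f=c_0\,(1,\,a,\,s,\,\iota,\,\|\iota\|^2,\,g)\in\mathbb R^{d+6}.$$

For a small constant $c_0$, independent of $M$, the required assumptions hold and $\|f\|\le\frac12$. Until Appendix D.5, the graph PE is $X_i=f(x_i)$.

### D.2 Amplifying and squaring by attention

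Let $E$ be the event that $\mu_N(a=1)\ge\eta/2$ and $\mu_N(a>0)\le\eta$. Its probability tends to 1 as $N\to\infty$. Define

$$m(t)=\frac{\int ae^{ta}\,d\mu_N}{\int e^{ta}\,d\mu_N},\qquad\varphi(t)=m(t)-m(0),\qquad\psi(t)=\varphi(t)+\varphi(-t).$$

**Lemma 12.** On $E$, the value $\varphi(t)$ has the sign of $t$, and

$$c\min\{|t|,1\}\le|\varphi(t)|\le|t|,\qquad c\min\{t^2,1\}\le\psi(t)\le t^2.$$

*Proof.* Let $\mathbb P_t$ and $\mathbb E_t$ refer to the probability measure proportional to $e^{ta}\mu_N$. Then $m'$ is the variance of $a$ and $m''$ is its third central moment. So $0\le m'\le1$ and $|m''|\le1$, which gives the upper bounds.

For $|t|\le\log8$, the normalizer lies in $[1-\eta,1+8\eta]$. Hence $\mathbb P_t(a>0)\le\frac16$ and $\mathbb P_t(a=1)\ge\eta/20$. Hölder's inequality gives $(\mathbb E_ta)^2\le\frac16\mathbb E_ta^2$ and $\mathbb E_ta\,\mathbb E_ta^2\le\frac16\mathbb E_ta^3$. Therefore

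$$m'(t)\ge\eta/24,\qquad m''(t)\ge\mathbb E_ta^3-3\,\mathbb E_ta\,\mathbb E_ta^2\ge\eta/40.$$

This proves the lower bounds for $|t|\le\log8$. For larger $|t|$, the bound on $\varphi$ follows from monotonicity. Since $m$ is nonnegative and increasing, also

$$\psi(t)\ge m(\log8)-2m(0)\ge\frac{4\eta}{1+8\eta}-2\eta\ge\eta.\qquad∎$$

Call a real function $\xi$ on the nodes *available* at a layer if a positive constant multiple of $\xi$ is a fixed linear functional, of norm at most 1, of the current features. At the input, the functions $1$, $a$, $s$, $g$, $r_k^2$ and the coordinates of $\iota-(y_k,0)$ are available.

Suppose $\xi$ and $a$ are available. For a constant $c'\in(0,1]$, a rank-one head of score norm at most $B$ realizes the score $c'B\,\xi(x)a(x')$ between query $x$ and key $x'$. With $a$ as its value, the head returns a constant multiple of $m(c'B\xi(x))$. Combining it with heads that have zero or opposite scores, one block can perform either of two operations:

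$$\text{amplification: }\ \xi\mapsto\varphi(c'B\xi),\qquad\text{squaring: }\ \xi\mapsto\psi(c'B\xi).$$

The block can do this for $d+1$ functions in parallel, writing the results to separate coordinates, while $\mathbf S$ carries $1,a,s$ forward. Multiplying $\mathbf S$ and all $\mathbf V_k$ by a small constant meets the budget in Definition 1.

Let $\xi_j$ be the result of $j\le L$ amplifications of $\xi$. On $E$, Lemma 12 and $B\ge1$ show by induction that $\xi_j$ has the sign of $\xi$ and

$$c\min\{1,B^j|\xi|\}\le|\xi_j|\le B^j|\xi|.\tag{9}$$

### D.3 The networks

For each $k\le M$ we define a network $\mathcal T_k$. Its first $L-1$ blocks make a function $F_k$ available. The bounds below hold on $E$.

*Lipschitz case.* Let $F_k$ be $g+r_k^2$ amplified $L-1$ times. If $r_k\le1/(8M)$, then $g=r_k$. Otherwise $r_k^2\ge B^{-1/2}/64$. Also $g+r_k^2\le Cr_k$. By (9),

$$c\min\{Hr_k,\sqrt B\}\le BF_k\le CHr_k.$$

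*Smooth case.* For $L=1$, let $F_k=r_k^2$. For $L\ge2$, amplify each coordinate of $\iota-(y_k,0)$ a total of $L-2$ times, apply the squaring operation, and let $F_k$ be the sum of the results. By (9) and Lemma 12,

$$c\min\{Hr_k,\sqrt B\}^2\le BF_k\le(Hr_k)^2.$$

The last block has one head and $\mathbf S=0$. It uses the constant feature as its query, $-c'BF_k$ as its score and $s$ as its value. Put $w_k=e^{-c'BF_k}$. At every node, the GT outputs

$$\frac{c_*}{W_k}\sum_iw_k(x_i)s(x_i),\qquad W_k=\sum_iw_k(x_i),\tag{10}$$

for a constant $c_*>0$. The MT output is a deterministic number that is the same at every point.

In both cases, using $\tau^2\ge\tau-1$ in the smooth one, the following hold at the nodes on $E$:

$$w_k\ge c\ \text{ where }r_k\le1/H,\qquad w_k\le\bar w_k:=\min\big\{1,\,e^{1-c\min\{Hr_k,\sqrt B\}}\big\}.\tag{11}$$

The function $\bar w_k$ is deterministic. By (8),

$$\int\bar w_k\,d\mu\le CH^{-d}+e^{1-c\sqrt B}\le C'H^{-d}.$$

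### D.4 The sampling term

Let $t=\log(M/(8\delta))$, so $t\ge3$ and $M\le e^t$. Assume first that

$$N\ge C_1H^dt\tag{12}$$

for a large constant $C_1$.

**Separating the signs.** Let $P_k$ be the open Euclidean ball of radius $1/(8H)$ around $y_k$. These balls lie in the unit ball, and they are disjoint because $H\ge M$. On both unit coordinate balls, the density of $\mu$ is bounded below. So, with $p=cH^{-d}$, each sample can be generated as follows.

- For each $k$, with probability $p$ it receives label $k$. It then has a uniform coordinate $y\in P_k$ and an independent uniform sign $\epsilon_i$, which selects the patch $O_\pm$.
- Otherwise it receives label 0 and is drawn from the remaining part of $\mu$.

Let $\mathcal A$ be the $\sigma$-field generated by everything except the signs. For a sample with a nonzero label, $s(x_i)=\epsilon_i$, and no other coordinate of $f(x_i)$ depends on $\epsilon_i$. The coordinate $s$ is used only as the value in the last block. Hence $E$ and all the weights $w_k(x_i)$ and $\bar w_k(x_i)$ are $\mathcal A$-measurable.

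Let $n_k$ count the samples with label $k$. Let $E'\in\mathcal A$ be the event that $E$ holds and that, for all $k$,

$$n_k\ge Np/2,\qquad\sum_i\bar w_k(x_i)\le2C'NH^{-d}.$$

By the Chernoff bounds, each of these $2M$ conditions fails with probability at most $e^{-cNH^{-d}}$. For large $C_1$, (12) therefore gives $\mathbb P(E')\ge\frac12$, and also $Np/2\ge t$. Condition on $\mathcal A$ and assume that $E'$ holds.

**One large fluctuation.** Let $S_k$ be the sum of $w_k(x_i)\epsilon_i$ over the samples with label $k$. The sums $S_1,\dots,S_M$ are conditionally independent.

Any weighted sum $Y$ of independent signs is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality applied to $Y^2$ gives

$$\mathbb P\big(Y\ge\tfrac12\sqrt{\mathbb EY^2}\big)\ge3/32>e^{-3}.$$

Split the samples with label $k$ into $b=\lfloor t/3\rfloor\ge t/6$ groups, each of size at least $n_k/(2b)$. Their weights are at least $c$ by (11). With probability at least $e^{-3b}\ge e^{-t}$, every group contributes at least $c\sqrt{n_k/b}$. In that case

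$$S_k\ge\tau:=c\sqrt{NH^{-d}t}.$$

Since $e^{-t}=8\delta/M$, the event $\{\max_k|S_k|\ge\tau\}$ has conditional probability at least $1-e^{-8\delta}\ge4\delta$.

**Comparison with the limit.** On this event, let $k$ be the first index with $|S_k|\ge\tau$, and reverse all signs with label $k$. This preserves every $|S_j|$, so it is a measure-preserving involution of the event. It changes the output (10) of $\mathcal T_k$ by $2c_*|S_k|/W_k$ and leaves the MT output unchanged. For at least one of the two paired sign patterns, the error of $\mathcal T_k$ at every node is therefore at least

$$\frac{c_*\tau}{W_k}\ge c\sqrt{\frac{H^dt}N}.\tag{13}$$

So some $\mathcal T_k$ has this error with probability at least $\frac12\cdot\frac12\cdot4\delta=\delta$.

**Choice of parameters.** Take $M=\lfloor B^{1/4}\rfloor$. Then $c\log(B/\delta)\le t\le\log(B/\delta)$. If $N\ge C_1B^{d(L-\lambda)}\log(B/\delta)$, then (12) holds and (13) is the sampling term of (4).

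Otherwise, decrease $B$ towards 1 and increase $\delta$ towards $1/200$, continuously, until equality holds. This is possible when $N_0\ge C_1\log200$. The networks for the new parameters are admissible for the original $B$. By (13), one of them has error at least $c$, with probability at least the original $\delta$.

Taking $M=1$ instead gives one network that is fixed before sampling. The same argument then applies with $\log(1/\delta)$ in place of $\log(B/\delta)$.

### D.5 The encoding term

Use the smooth encoding $f$, whose last coordinate is zero. Consider two graph PEs. The first is $X_i=f(x_i)$. The second adds $\min\{\Delta_0,\frac12\}$ to the last coordinate at every node. Both lie in the unit ball and have $\Delta\le\Delta_0$.

Let the network amplify the last coordinate $L$ times. By (9), on $E$ its outputs for the two PEs differ by at least $c\min\{1,B^L\Delta_0\}$. In the last block, remove the skip connection and the head with zero score. They contribute equally for the two PEs, so the difference is unchanged.

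Both GT outputs are constant over the nodes, and they are compared with the same constant MT output. On $E$, at least one of them has error at least half their difference. Since $\mathbb P(E)\ge\frac12$ for $N\ge N_0$, one fixed choice of PE has error at least $c\min\{1,B^L\Delta_0\}$ with probability at least $\frac14\ge\delta$.

Finally, use whichever of the constructions in D.4 and D.5 gives the larger bound. For $x,y\ge0$ we have $\min\{1,x+y\}\le2\max\{\min\{1,x\},\min\{1,y\}\}$, and (4) follows. ∎
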